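# Optimal Efficiency of Search with Dynamic Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* with a consistent static heuristic is optimally efficient. We develop the corresponding black-box theory for dynamic heuristics, which depend on the search history, assuming that they stay admissible. No algorithm is within a constant factor of the best one on every instance. We therefore compare with the *hereditary optimum* $W$, the least expansion guarantee for cost-bounded search that cannot grow when transitions are deleted. For static heuristics, $W$ is the classic count of states that A\* may expand. We show that dynamic A\* can expand $2^{\Omega(W)}$ distinct states, even with a consistent and monotonic heuristic, and also with landmark progression. In contrast, for all heuristics with finite information, a beam search finds optimal solutions with fewer than $4(d+1)W$ expansions, where $d$ is the search depth. This is optimal up to a constant, even for randomized algorithms. For heuristics that are never weakened by additional operations, and bounded out-degree, we also charge for updates, refinements and evaluations. The number of steps is then cubic in its hereditary optimum, and the exponent is optimal. For progression-based heuristics with finite information and integer costs, the best overhead in expansions is logarithmic in the solution cost, up to a doubly logarithmic factor.

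## Introduction

Two classic results justify the use of A\*. With an admissible heuristic it returns optimal solutions, and with a consistent one no comparable algorithm expands fewer states, up to tie-breaking (Dechter and Pearl 1985). Many planners run A\* with heuristics that change during search, for example by progressing landmarks (Karpas and Domshlak 2009) or refining abstractions (Eifler and Fickert 2018; Franco and Torralba 2019). Christen et al. (2025) formalize such *dynamic heuristics* and extend the first result to their algorithm dyn-A\*. They leave optimal efficiency open. It is thus unknown whether best-first order is a good way to use a dynamic heuristic, and what any other order can guarantee.

Existing results do not answer this. Holte and Zilles (2019) study optimal efficiency for general cost algebras, and Helmert et al. (2019) bound re-expansions and prove limitations for inconsistent heuristics. Both assume a static heuristic. Closest to our question, Torralba (2021) considers dominance pruning, which also depends on the states seen so far. He shows that the order of A\* is optimally efficient under certain restrictions, but not in general.

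With a dynamic heuristic, one lucky expansion can make the rest of the search unnecessary. We show that this rules out competing with the best algorithm for each instance. We instead compete with every guarantee that does not grow when transitions are deleted, as is the case for the classic bound for A\*. The least such guarantee is called $W$ if we count expansions and $V$ if we count all steps. Maximizing over subinstances is an idea from hereditary discrepancy (Lovász, Spencer, and Vesztergombi 1986). Universal optimality (Haeupler et al. 2024) relaxes instance optimality in a related way.

We determine how closely these optima can be approached. In the table, $C^*$ is the optimal solution cost and $d$ is the largest number of transitions on a cycle-free path from the initial state of cost at most $C^*$. All heuristics are dyn-admissible. The upper bounds are deterministic, and the lower bounds are worst-case bounds that also hold for randomized algorithms.

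| Setting | Counted | Upper bound | Lower bound |
|---|---|---|---|
| finite source | expansions | $4(d+1)W$ | $\Omega(dW)$ |
| progression-based, finite source, integer costs | expansions | $O(W\log(C^*+2))$ | $\Omega\big(W\frac{\log C^*}{\log\log C^*}\big)$ |
| cumulative, bounded out-degree | all steps | $O(V^3)$ | $\Omega(V^3/\log V)$ |

In each setting, dyn-A\* can be exponentially worse than the upper bound. We also give conditions under which it expands at most $W$ non-goal states. Finally, we discuss what the results mean for existing approaches.

## Transition Systems and Dynamic Heuristics

We use the formalism of Christen et al. (2025). A *transition system* has a finite set of states, labels $\ell$ with costs $c(\ell)\ge 0$, a finite set $T$ of transitions $\langle s,\ell,s'\rangle$, an initial state $s_I$, and goal states. Paths start in $s_I$, and a *solution* is a path to a goal. We write $c(\pi)$ for the cost of a path, $g^*(s)$ for the optimal cost of reaching $s$, and $h^*(s)$ for the optimal cost of reaching a goal from $s$. The systems we search are solvable and $s_I$ is not a goal. We set $C^*=h^*(s_I)$, define $d$ as above, and let $b$ be the maximal out-degree. With unit costs, $d=C^*$.

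An *information source* has an initial information object and two functions that transform such objects: *update* takes a transition and *refine* takes a state. A *history* is a sequence of states and transitions in which every state, and every origin of a transition, is $s_I$ or the target of an earlier transition. Applying the two functions along a history yields a *reachable* information object. The source is *finite* if only finitely many objects are reachable.

A *dynamic heuristic* maps a state and an information object to a value in $[0,\infty]$. We write $h(s,\rho)$ for the value of $s$ after history $\rho$. The heuristic is *dyn-admissible* or *dyn-consistent* if $h(\cdot,\rho)$ is admissible or consistent for all $\rho$. It is *dyn-monotonic* if updating or refining reachable information never lowers a value. An *instance* is a transition system with a source and a dyn-admissible heuristic.

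A *progression-based* heuristic stores one entry per state, initially only for $s_I$. Updating along $\langle s,\ell,s'\rangle$ progresses the entry of $s$ along this transition and merges the result with the entry of $s'$, if there is one. Refining does nothing. The value of $s$ depends only on $s$ and its entry, and is $0$ if there is no entry. Merging is *idempotent* if merging an entry with itself leaves it unchanged.

The *landmark heuristic* is an example. The entry of $s_I$ is a set of labels that occur in every solution. Progression removes the label of the transition, merging is union, and the value of a state is the total cost of the labels in its entry.

Some of our results need one more property.

**Definition 1.** A dynamic heuristic is *cumulative* if $h(s,\rho)\le h(s,\rho')$ for all states $s$ whenever history $\rho$ is a subsequence of history $\rho'$.

The landmark heuristic is cumulative: an initial landmark is in the entry of $s$ exactly if some path to $s$ that avoids it is a subsequence of the history.

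**Running Example.** State $s_I$ has successors $y_1,\dots,y_m$. One of them has a transition to the goal, and the others have no successors. All costs are $1$. The heuristic is $0$ until it is updated along the transition to the goal. From then on it assigns $\infty$ to the other $m-1$ successors. An algorithm that guesses the right successor finishes after two expansions.

## Optimal Efficiency

Algorithms access an instance as a black box. They start with $s_I$ and the initial information, and can take four kinds of *steps*:

- expand a known state, which reveals its outgoing transitions, their costs, and which targets are goals;
- update a stored information object along a known transition;
- refine a stored information object on a known state;
- evaluate the heuristic for a known state and a stored object.

Algorithms may keep and compare several objects, but each must be produced along a history. A *search algorithm* returns an optimal solution consisting of transitions it has seen. If it is randomized, it must still always be correct, and we measure its expected effort. A *verifier* is a deterministic algorithm that also receives a bound $C$. It must decide correctly, on every instance, solvable or not, whether a solution of cost at most $C$ exists.

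A *subsystem* keeps a subset $E\subseteq T$ of the transitions and leaves everything else unchanged. The heuristic stays dyn-admissible, as there are fewer histories and $h^*$ can only grow. We call a subsystem *negative* if it has no solution of cost at most $C^*$, where $C^*$ always refers to the original instance.

**Definition 2.** For a negative subsystem $E$, let $\mathrm{opt}(E)$ be the least number of expansions that any verifier makes on $E$ with bound $C^*$. The *hereditary optimum* is
$$W=\max\{\mathrm{opt}(E)\mid E\text{ is a negative subsystem}\}.$$
The number $V$ is defined in the same way, counting all steps.

The verifier may be tailored to each subsystem. To bound $W$ or $V$ from above, it is thus enough to list steps whose answers exclude a solution of cost at most $C^*$. A verifier can try these steps and fall back on exhaustive search if the bound or an answer is not as expected.

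Suppose some verifier comes with a bound on its expansions that never grows when transitions are deleted. For cost bound $C^*$, its value on the instance is at least its value on any negative subsystem $E$, which is at least $\mathrm{opt}(E)$. Every such guarantee is therefore at least $W$.

In the running example, deleting the transition to the goal removes the chance of a lucky guess, and $W=m+1$.

### Live Trees

An *$E$-history* is a history whose transitions lie in $E$. For $k\in\mathbb N\cup\{\infty\}$, let
$$h^k_E(s)=\sup\{h(s,\rho)\mid \rho\text{ is an $E$-history of length at most }k\},$$
and let $h_E=h_E^\infty$. These values are admissible and can only grow with $E$.

A *tree* $\tau$ is a set of transitions forming an out-tree rooted in $s_I$. We write $|\tau|$ for its number of states and $\pi_s$ for its path to $s$.

**Definition 3.** A tree $\tau$ is *$k$-live* if it contains no goal and $c(\pi_s)+h^k_\tau(s)\le C^*$ for all its states $s$. It is *live* if it is $\infty$-live.

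No state of a live tree can be pruned with information gathered inside the tree. The adversary argument of Dechter and Pearl (1985) then applies.

**Lemma 1.** *If $\tau$ is live, then $W\ge|\tau|$. If $\tau$ is $K$-live and $|\tau|>K$, then $V>K$.*

*Proof.* Let $\tau$ be $k$-live. It is a negative subsystem. Suppose a verifier with bound $C^*$ stops on it without expanding some state $v$ of $\tau$, and only builds histories of length at most $k$.

Add to $\tau$ a new goal state and a transition from $v$ to it of cost $C^*-c(\pi_v)\ge0$. Updating along this transition and refining on the new state do nothing. Give the new state value $0$, and cap all other heuristic values at the goal distances of the new system. This makes the heuristic dyn-admissible.

A state $u$ on $\pi_v$ now has goal distance $C^*-c(\pi_u)\ge h^k_\tau(u)$, and all other states of $\tau$ have goal distance $\infty$. The cap therefore changes no value that the verifier sees. It gives the same answer, which is now wrong.

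With $k=\infty$, this shows that every verifier expands all states of $\tau$. For the second claim, a verifier taking at most $K$ steps misses a state of $\tau$ and only builds histories of length at most $K$. ∎

The tree consisting of $s_I$ alone is live, so $1\le W\le V$.

To find larger trees, fix a function $H$ from states to $[0,\infty]$. The *peak* of a path is the maximum of $c(\pi)+H(s)$ over its prefixes $\pi$, including the empty one, where $s$ is the last state of $\pi$. Removing a cycle from a path does not increase its peak.

**Lemma 2.** *Let $H(s_I)\le\theta$. The states that have a path in $E$ of peak at most $\theta$ are the states of a tree in $E$ whose paths all have peak at most $\theta$.*

*Proof.* Run Dijkstra's algorithm on $E$, ignoring every relaxation that would give a state $s$ a cost $g$ with $g+H(s)>\theta$. All paths of the resulting tree have peak at most $\theta$. By induction along any path of peak at most $\theta$, each of its states enters the tree with a cost no larger than that of the corresponding prefix. ∎

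### Local Heuristics

We call a heuristic *local* if $h_\tau(s)=h_{\pi_s}(s)$ for every tree $\tau$ and every state $s$ in it. Static heuristics are clearly local.

**Lemma 3.** *Progression-based heuristics are local. If merging is idempotent, then $h_\tau(s)=h(s,\pi_s)$.*

*Proof.* Each state has at most one incoming transition in $\tau$. Entries of states on $\pi_s$ are thus only changed by updates along $\pi_s$, and these only read entries on $\pi_s$. Deleting all other elements of a $\tau$-history leaves a $\pi_s$-history with the same entry for $s$. With idempotent merging, induction over this history shows that every defined entry equals the initial entry progressed along the path to its state. ∎

For local heuristics, live trees characterize $W$. We show this with the procedure $\mathrm{Probe}(C,K)$. It is the budgeted uniform-cost search of Helmert et al. (2019), except that each path is evaluated with its own information.

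The procedure keeps a queue of paths. A path $\pi$ to $s$ that is *offered* to the queue is inserted if $s$ is not closed and $c(\pi)+h_\pi(s)\le C$. After offering the empty path, the procedure repeatedly removes a cheapest path $\pi$, say to $s$:

1. If $s$ is closed, it discards $\pi$. If $s$ is a goal, it returns $\pi$.
2. Otherwise it closes $s$. If $K+1$ states are now closed, it reports *overflow*.
3. Otherwise it expands $s$ and offers all extensions of $\pi$ by one transition.

If the queue runs empty, it reports *failure*.

**Lemma 4.** *A solution returned by $\mathrm{Probe}(C,K)$ is optimal, and failure implies that no solution of cost at most $C$ exists. If the heuristic is local and $C\le C^*$, the paths with which states are closed, if any, form a live tree.*

*Proof.* Queued paths cost at most $C$, so for the first statement we may assume that an optimal solution costs at most $C$. Fix a cycle-free one through $s_0,\dots,s_n$ whose only goal is $s_n$. We claim that every closed $s_j$ was closed with cost $g^*(s_j)$, and that the first non-closed $s_i$ has a path of cost $g^*(s_i)$ in the queue.

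This holds initially by admissibility. If $s_j$ is closed next, then $j\ge i$ and the removed path costs at most $g^*(s_i)\le g^*(s_j)$. Its extension to $s_{j+1}$ costs $g^*(s_{j+1})$ and passes the cost test by admissibility. It is therefore queued for as long as $s_{j+1}$ is not closed. This proves the claim. Hence the queue never runs empty, and no removed path costs more than an optimal solution.

The second statement follows from the cost test and locality. ∎

**Theorem 1.** *For a local heuristic, $W$ is the largest number of states in a live tree.*

*Proof.* Lemma 1 gives one inequality. On a negative subsystem, $\mathrm{Probe}(C^*,\infty)$ fails after expanding the states of a live tree. A verifier can repeat these expansions and, for each path that failed the cost test, evaluate one history that shows this. The proof of Lemma 4 only uses that such a path $\pi$ to $s$ satisfies $c(\pi)+h^*(s)>C$. The answers thus exclude a solution of cost at most $C^*$ in every instance. ∎

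For a static heuristic, Lemma 2 now shows that $W$ counts the states reachable on a goal-free path along which $f\le C^*$. This is the classic bound on the non-goal states that A\* may expand.

## Dynamic A\*

The algorithm dyn-A\* maintains a single history and an open list ordered by the value $f=g+h$ at the time of insertion. When it pops a state that is not closed, it refines on it. With *re-evaluation*, it puts the state back if its value has risen, or drops it if the value is infinite. Otherwise it closes the state, stops if it is a goal, and else updates along all outgoing transitions. A successor with finite value is inserted if it is new or was reached more cheaply, and is *reopened* if it was closed.

We use two results of Christen et al. (2025). First, on a solvable instance, the open list has an entry with $f\le C^*$ at the start of every iteration. Second, no state is reopened if re-evaluation is enabled and the heuristic is dyn-monotonic and dyn-consistent.

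**Theorem 2.** *Let $h$ be cumulative and progression-based with idempotent merging. A run of dyn-A\* with re-evaluation that reopens no state expands at most $W$ non-goal states. This covers all runs with re-evaluation if $h$ is also dyn-monotonic and dyn-consistent.*

*Proof.* Each state is expanded at most once. Connect each expanded non-goal state other than $s_I$ to the parent it has when it is expanded. The parent was expanded earlier, so we obtain a tree $\tau$. By induction, when $s$ is expanded its $g$-value is $c(\pi_s)$, and $\pi_s$ is a subsequence of the current history $\rho$.

The popped entry has $f\le C^*$. Its $g$-value is at least $c(\pi_s)$, since $g$-values only decrease. Its $h$-value is at least $h(s,\rho)$, since $s$ was not re-evaluated. Lemma 3 and cumulativity give
$$c(\pi_s)+h_\tau(s)=c(\pi_s)+h(s,\pi_s)\le c(\pi_s)+h(s,\rho)\le C^*.$$
So $\tau$ is live, and Lemma 1 applies. ∎

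Neither consistency nor progression is sufficient on its own. Like the examples of Martelli (1977), the following ones use geometrically growing costs, but we count *distinct* states.

**Theorem 3.** *For every $n\ge1$ there are two instances on which dyn-A\* expands at least $2^{n+1}-1$ distinct states, under any tie-breaking and with or without re-evaluation:*

*(a) one with a dyn-consistent, dyn-monotonic heuristic and $W\le 2n+1$;*

*(b) one with the landmark heuristic and $W\le4n+1$.*

*Both have a cumulative heuristic, a finite source, integer costs and $b\le3$, and $V$, $d$ and $\log C^*$ are $O(n)$.*

*Proof.* Both instances are built on a complete binary tree whose root $s_I$ has height $n$.

(a) From a node of height $i$, the left transition costs $1$ and the right one costs $2^i$. The only solution is an additional transition from $s_I$ to the goal of cost $2^{n+1}$. The information is the set of transitions updated so far. A state has value $\infty$ if it lies in the subtree of a left child whose right sibling is the origin of such a transition. All other values are $0$. The states with value $\infty$ are dead ends, and they form a set that is closed under successors and grows with the information. This gives the claimed properties of $h$.

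Going from a node of height $i$ to any node of its left subtree costs at most $2^i-1$, which is less than going to its right child. A state can thus only receive value $\infty$ through the expansion of a state with larger $g$-value. All open entries have $h=0$, so dyn-A\* proceeds by increasing $g$ and expands each node before its value changes. All nodes have $g<C^*$, so all are expanded.

In a negative subsystem the transition to the goal is missing. A verifier expands the root and descends as follows. It expands the right child of the current node, if present. If this child has an outgoing transition, the verifier updates along it, which prunes the left child, and continues at the right child. Otherwise it expands the left child, if present, and continues there. This takes at most two expansions and $O(1)$ steps per level.

(b) Let $\lambda_i=(n+1)2^{i-1}$ and $\Lambda_i=\lambda_1+\dots+\lambda_i$, so that $\lambda_i=\Lambda_{i-1}+n+1$. Let $Z=\Lambda_n+n+1$. The landmarks are labels $x_1,\dots,x_n$ of cost $M=Z+1$. A node $v$ of height $i\ge1$ is connected to its children $v_0,v_1$ through two new states $p$ and $u$:
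$$v\xrightarrow{x_i}u,\qquad v\xrightarrow{\lambda_i+1}p\xrightarrow{0}u,\qquad u\xrightarrow{\lambda_i}v_0,\qquad u\xrightarrow{x_i}v_1.$$
Numbers stand for other labels of that cost. The only solution is a separate path with one transition of cost $Z$ followed by $x_1,\dots,x_n$. Hence $C^*=nM+Z$.

For a path $\pi$ to $s$, call $c(\pi)+h(s,\pi)-nM$ its *excess*. This is the cost of its other labels and of its repeated landmarks. Paths of a live tree have excess at most $Z$. The four ways from $v$ to a child add the following excess.

| | to $v_0$ | to $v_1$ |
|---|---|---|
| avoiding $p$ | $\lambda_i$ | $M$ |
| through $p$ | $2\lambda_i+1$ | $\lambda_i+1$ |

Every path to $v$ has excess at least $\Lambda_n-\Lambda_i$. Reaching $v_0$ through $p$ thus gives excess at least $\Lambda_n+n+2>Z$, and reaching $v_1$ avoiding $p$ gives at least $M>Z$. A tree enters $u$ in only one way, so a live tree contains at most one child of $v$. It has at most $3n+1$ states outside the solution path or equal to $s_I$, and at most $n$ others. Theorem 1 gives $W\le4n+1$. By Lemma 3, the verifier in its proof needs one update and one evaluation per generated transition, so $V=O(n)$.

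Now dyn-A\* pops every entry with $f<C^*$ and none with $f>C^*$. We show by induction from the root that each node $v$ of height $i$ is expanded exactly once, with landmarks $\{x_1,\dots,x_i\}$ and an $f$-value $\varphi$ such that
$$0\le\varphi-(nM+\Lambda_n-\Lambda_i)\le n-i.$$
Expanding $v$ inserts $u$ with $f=\varphi$ and $p$ with $f=\varphi+\lambda_i+1<C^*$. Expanding $u$ inserts $v_0$ with $f=\varphi+\lambda_i$ and $v_1$ with $f>C^*$. So $v_0$ is expanded before $p$. Expanding $p$ finds a cheaper path to $u$, adds $x_i$ to its landmarks, and reopens it with $f=\varphi+\lambda_i+1$. The second expansion of $u$ inserts $v_0$ with $f>C^*$ and $v_1$ with $f=\varphi+\lambda_i+1$. Both children thus satisfy the claim. No popped entry has an outdated heuristic value, so re-evaluation has no effect. ∎

## Dynamic Beam Search

In Theorem 3(a), best-first order exhausts a subtree just before the information that prunes it becomes available. Algorithm 1 avoids this by advancing all promising paths together. Its ingredients are known: it repeats beam search with weaker and weaker pruning (Zhang 1998), and it records the cost threshold at which the beam overflowed (Zhou and Hansen 2005). Our analysis shows that an overflow that forces a restart exhibits a large live tree.

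**Algorithm 1: dyn-Beam**

```
 1  H(s) := 0 by default;  U := ∞;  K := 1
 2  loop                                            // phase
 3      θ := U;  B := ∅
 4      loop                                        // round
 5          E := all transitions with origin in B
 6          Inform(E, K)
 7          if E contains a solution of cost below U then
                store a cheapest one and set U to its cost
 8          for all s reachable in E:
                F(s) := least peak of a path to s in E
 9          θ := min{θ, U, (K+1)-st smallest F-value}
10          B' := {s reachable in E | F(s) < θ}
11          if B' ⊆ B then break
12          expand the states of B';  B := B'
13      if θ = U then return the stored solution
14      K := 2K
```

The table $H$ holds the largest value seen for each state, so it is admissible and never decreases. Peaks refer to $H$. In line 9, values are counted with multiplicity, and the last term is $\infty$ if at most $K$ states are reachable in $E$. Hence $|B'|\le K$.

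We require that $\mathrm{Inform}(E,K)$ ensures $H(s)\ge h_E^k(s)$ for all $s$ reachable in $E$. We later instantiate this with $k=\infty$ and with $k=K$. The algorithm needs no knowledge of $C^*$, $d$, $W$ or $V$.

Line 8 takes time polynomial in $|E|$. To compute $F(s)$, set $P(s)=H(s)$ and run Bellman–Ford iteration on
$$P(u)=\max\Big\{H(u),\min_{\langle u,\ell,u'\rangle\in E}\big(c(\ell)+P(u')\big)\Big\}\qquad(u\ne s),$$
starting from $\infty$. Then $F(s)=P(s_I)$.

In the running example, each phase with $K\le m$ expands $s_I$, lowers $\theta$ to $1$, and ends. The first phase with $K>m$ expands all $y_i$ and returns the solution.

For the analysis, fix a phase and number its rounds from $0$. Let $B_r$ be the set $B'$ of round $r$, and let $B_{-1}=\emptyset$. Call a path *low* in round $r$ if its peak is below $\theta$ in line 10 of that round. We use three observations:

- Prefixes of low paths are low, and a low path was low in all earlier rounds, because $H$ only grows and $\theta$ only falls.
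- If $\theta>C^*$, optimal solutions are low, because $H$ is admissible.
- No $B_r$ contains a goal, because a goal reachable in $E$ has $F\ge U\ge\theta$.

**Lemma 5.** *Line 12 is executed at most $\min\{d+1,K\}$ times in a phase.*

*Proof.* We first show by induction on $r$:

(∗) If a path with at most $r$ transitions is low in round $r$, all its states are in $B_r$.

This is clear for the empty path. For any other path, the prefix without the last transition was low in round $r-1$, so its states are in $B_{r-1}$. The whole path then lies in $E$ in round $r$, and all its states have $F<\theta$.

Some optimal solution has at most $d$ transitions. As no $B_r$ contains a goal, (∗) shows that $\theta\le C^*$ in all rounds $r\ge d$.

Suppose line 12 is executed in a round $r\ge1$. Take $s\in B_r\setminus B_{r-1}$ and a cycle-free low path to $s$ in $E$. It has at least $r$ transitions, as otherwise (∗) would give $s\in B_{r-1}$. All its states are in $B_r$, so $r+1\le K$. If $r>d$, then its cost is below $\theta\le C^*$, contradicting the definition of $d$. Thus $r\le\min\{d,K-1\}$. ∎

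**Lemma 6.** *A phase either returns an optimal solution, or there is a $k$-live tree with more than $K$ states.*

*Proof.* Let $r$ be the last round, so $B_r\subseteq B_{r-1}$. Every path that is low in this round stays in $B_r$. Indeed, if a prefix lies in $E$ and ends in $B_r$, then the next transition is in $E$ as well, and its target has $F<\theta$. No solution can therefore be low, and the final threshold satisfies $\theta\le C^*$. If $\theta=U$, the stored solution is optimal.

Otherwise $\theta<U$. Since $U$ never increases, the final $\theta$ was the $(K+1)$-st smallest $F$-value in some round. In that round, more than $K$ states had $F\le\theta$. None was a goal, as goals had $F\ge U>\theta$. By Lemma 2, they form a tree $\tau\subseteq E$ in which every state $s$ satisfies
$$c(\pi_s)+h^k_\tau(s)\le c(\pi_s)+h^k_E(s)\le c(\pi_s)+H(s)\le\theta\le C^*.\qquad∎$$

### Expansions

We first follow the classic analysis and count only expansions. For a finite source, Inform can compute $h_E$ without expanding anything. It enumerates the pairs consisting of an information object and the set of states reached by an $E$-history producing it, until no new pair appears.

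**Theorem 4.** *On every instance with a finite source, dyn-Beam with $k=\infty$ returns an optimal solution after fewer than $\min\{4(d+1)W,\;6W^2\}$ expansions.*

*Proof.* By Lemmas 6 and 1, a phase that does not return has $K<W$. So all phases have $K<2W$. By Lemma 5, a phase makes at most $K\min\{d+1,K\}$ expansions. Summing over the powers of two below $2W$ gives $\sum K<4W$ and $\sum K^2<16W^2/3$. ∎

The theorem needs neither consistency nor monotonicity, and the information may depend on the order of operations in any way. Yet its bound cannot be improved even for very well-behaved heuristics.

**Theorem 5.** *For all $m\ge n\ge1$ there is a family of unit-cost instances with $d=n+1$ and $W\le2m$ such that every search algorithm makes at least $nm/2$ expected expansions on one of them. Their heuristics are dyn-consistent, dyn-monotonic and cumulative, with finite sources. Each instance is solved with $n+1$ expansions by some search algorithm.*

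*Proof.* We chain $n$ copies of the running example. Level $0$ contains $v_0=s_I$, and each level $1\le i\le n$ contains $m$ states, among which we choose $v_i$ uniformly and independently. State $v_{i-1}$ has transitions to all states of level $i$, and $v_n$ has one to the goal. There are no other transitions.

The information is the largest level $j$ of the origin of an updated transition, initially $0$. States of levels at most $j$ that were not chosen have value $\infty$. All other values are $0$. This heuristic has the stated properties.

In a negative subsystem the goal is unreachable. Let $j<n$ be maximal such that $v_j$ is reachable and has an outgoing transition. If there is no such $j$, one expansion suffices. Otherwise a verifier expands $v_0,\dots,v_j$ and the successors of $v_j$, which have no successors themselves. All other known states can be evaluated to $\infty$. Hence $W\le n+m$.

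A search algorithm must expand every $v_i$. Until it does, nothing it sees depends on which unexpanded state of level $i$ is $v_i$. It thus expands at least $(m+1)/2$ states per level in expectation over the family, and at least $nm/2$ on some member.

Finally, expanding $v_0,\dots,v_n$ and updating along the solution shows that all other known non-goal states are dead ends. An algorithm that first tries this sequence solves the instance with $n+1$ expansions. ∎

The lower bound is at least $(d-1)W/4$, and for $m=n$ it is at least $W^2/8$. Both bounds of Theorem 4 are thus tight up to constants. For $n=1$, the theorem also shows that no algorithm is within a constant factor of the best one on every instance. Tie-breaking at $C^*$ plays no role here, as all non-goal states initially have $f<C^*$.

### Updates and Refinements

Computing $h_E$ can be very expensive. We now charge for every step, so an algorithm must also decide where to refine, how often, and in which order. The verifiers in the definition of $V$ make these decisions perfectly.

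**Theorem 6.** *On every instance with a cumulative heuristic, dyn-Beam can be implemented to return an optimal solution after $O(b\cdot\min\{d,V\}\cdot V^2)$ steps. The source need not be finite.*

*Proof.* Let $\mu$ list the states and transitions reachable in $E$ in the order in which a breadth-first traversal finds them. This is a history of length at most $2bK+1$. Inform executes the history $\mu^K$, consisting of $K$ copies of $\mu$, and then evaluates all states reachable in $E$.

Every $E$-history of length at most $K$ is a subsequence of $\mu^K$: take its $i$-th element from the $i$-th copy. By cumulativity, Inform meets its requirement with $k=K$. Lemmas 6 and 1 show that all phases have $K<2V$. A round takes $O(bK^2)$ steps, and by Lemma 5 a phase has at most $\min\{d+1,K\}+1$ rounds. Summing over the phases gives the bound. ∎

Repeating all operations $K$ times looks wasteful, but the resulting exponent is optimal.

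**Theorem 7.** *For all sufficiently large $m$ there is a family of unit-cost instances with $b=2$ and $V=O(m)$ such that every search algorithm takes $\Omega(m^3/\log m)$ expected steps on one of them. Their heuristics are dyn-consistent, dyn-monotonic and cumulative.*

*Proof.* Let $q=\lceil2\log_2m\rceil$ and $L=\lfloor m/q\rfloor$. The system begins with a path through $a_1=s_I,a_2,\dots,a_m,v_0$. For $0\le j<L$, state $v_j$ is the root of a complete binary tree $D_j$ of depth $q$. One leaf of $D_j$, its *exit*, has a transition to $v_{j+1}$, and $v_L$ is the goal. The unique solution has $O(m)$ transitions. Each $j$ also has a word $z_j\in\{a_1,\dots,a_m\}^m$. All exits and words are chosen uniformly and independently.

The information is the history itself. It *unlocks* $j$ if it has $v_j$ followed by $z_j$ as a subsequence. A state has value $\infty$ if it is not on the solution and lies in a tree $D_i$ such that some $j\ge i$ is unlocked. All other values are $0$. The states with value $\infty$ are dead ends, and they form a set that is closed under successors and grows when elements are inserted into the history. This gives the stated properties.

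In a negative subsystem, a verifier expands the reachable part of the solution and updates along it. If some $v_j$ is reachable, it refines on the last such state and then on the letters of $z_j$. All known states off the solution now evaluate to $\infty$. Hence $V=O(m)$.

Let *stage $j$* of a search last from the generation of $v_j$ to that of $v_{j+1}$, and let $t=\lfloor m^2/10\rfloor$. Fix the random bits of the algorithm and the choices for earlier stages. The run before stage $j$ does not depend on the remaining choices. Continue it for up to $t$ steps, answering as if $D_j$ had no exit and no history unlocked $j$. This continuation is also independent of the remaining choices. The true run agrees with it unless one of two events occurs.

The first is that the continuation expands the exit. This has probability at most $t/2^q\le1/10$.

The second is that one of its at most $t$ new histories unlocks $j$. In each of them, at most $t$ elements follow the first occurrence of $v_j$, and these contain at most $\binom tm$ words of length $m$ as subsequences. The probability is therefore at most
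$$t\binom tm m^{-m}\le t\Big(\frac{et}{m^2}\Big)^m\le\frac{m^2}{10}\Big(\frac e{10}\Big)^m\le\frac1{10}.$$

The algorithm must complete every stage, so each takes at least $t$ steps with probability at least $4/5$. The expected total over the family is at least $4Lt/5=\Omega(m^3/\log m)$. ∎

## Progression-Based Heuristics

Theorem 5 relies on information from one branch pruning another. Local heuristics cannot do this within a tree, and we can replace the factor $d$ by $\log C^*$. We schedule probes as in iterative budgeted exponential search (Helmert et al. 2019). Their analysis assumes that the effort of a query grows with its cost bound. We cannot assume this, because a larger bound can admit a cheaper path with different information, so we argue with live trees.

**Theorem 8.** *There is a deterministic algorithm that, on every instance with a local heuristic, a finite source and integer costs, returns an optimal solution after at most $4W(2\lceil\log_2(C^*+1)\rceil+1)$ expansions.*

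*Proof.* For $K=1,2,4,\dots$, call $\mathrm{Probe}(C,K)$ with $C=0,1,3,7,\dots$ until a probe does not fail. If it overflows, bisect between the last failing bound, or $-1$ if there is none, and the overflowing bound. Keep a failing lower end and an overflowing upper end until they are consecutive integers. Stop as soon as any probe returns a solution, which is optimal by Lemma 4.

Probes with $C\ge C^*$ do not fail, so each $K$ needs at most $2\lceil\log_2(C^*+1)\rceil+1$ probes of at most $K$ expansions. If none returns a solution, the final lower end is below $C^*$, so the final upper end is at most $C^*$. Its probe closed a live tree with $K+1$ states, and $K<W$ by Lemma 1. The values of $K$ thus sum to less than $4W$. ∎

Given $C^*$, a single probe finds an optimal solution with at most $W$ expansions. The overhead is thus the price of not knowing $C^*$, and almost all of it is unavoidable.

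**Theorem 9.** *For every $n\ge2$ there is a family of instances with progression-based heuristics, finite sources, integer costs, $C^*\le n^{n+2}$ and $W\le3n^2$ such that every search algorithm makes at least $n^3/2$ expected expansions on one of them. This is $\Omega(W\log C^*/\log\log C^*)$.*

*Proof.* Let $R=n^n$ and $\varepsilon_i=n^{n-1-i}$. Take a path through $u_0=s_I,u_1,\dots,u_{n^2}$ whose transitions cost $R$ and whose last state is the goal. For $0\le i,j<n$, state $u_{in+j}$ has $n$ further successors, called *leaves*, each reached at cost $(n-1-j)\varepsilon_i$. The states $u_{in},\dots,u_{in+n-1}$ and their $n^2$ leaves form *block $i$*.

In each block we choose one leaf uniformly and independently. If its parent is $u_{in+j_i}$, it receives a *shortcut* of cost $0$ to $u_{in+j_i+1}$. Other leaves have no successors. Let $e_i=(n-1-j_i)\varepsilon_i$. Then
$$\sum_{a>i}e_a<\varepsilon_i\qquad\text{and}\qquad\sum_ae_a<R.$$
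The unique optimal solution uses all shortcuts, so $C^*=(n^2-n)R+\sum_ae_a$.

The entry of a state is a set of blocks, and that of $s_I$ is empty. Progression adds $i$ along the shortcut of block $i$, and merging is union. For $u_k$ in block $i$, let
$$\beta_k=R\big(n^2-k-(n-i)\big)\ge0.$$
Once they have an entry, $u_k$ and its leaves have value $\beta_k$, except that a leaf whose entry contains its own block has value $\infty$. The goal has value $0$.

This is dyn-admissible. From block $i$, at most $n-i$ of the remaining $n^2-k$ transitions of cost $R$ can be bypassed. A leaf with value $\infty$ lies behind the shortcut of its block and is therefore a dead end.

We now bound the size of a live tree. A path to $u_{in}$ that uses the shortcuts of the blocks in $A\subseteq\{0,\dots,i-1\}$ has cost plus heuristic value
$$R\big(n^2-n+i-|A|\big)+\sum_{a\in A}e_a.$$
This is at most $C^*$ only if $|A|=i$. In a live tree, the path to the start of a block thus uses all earlier shortcuts.

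Suppose the tree contains $u_{(i+1)n}$ and a leaf of $u_{in+j}$. The tree path to $u_{(i+1)n}$ uses the shortcut of block $i$ and visits every earlier $u_k$. If $j>j_i$, the path to the leaf uses this shortcut too, giving it value $\infty$. So $j\le j_i$, and the path to the leaf uses exactly the shortcuts of the earlier blocks. Liveness then requires
$$(n-1-j)\varepsilon_i\le\sum_{a\ge i}e_a<(n-j_i)\varepsilon_i,$$
so $j=j_i$. The tree therefore has at most $n$ leaves in each block other than the last one it enters, where it has at most $n^2$. It also has at most $n^2$ states $u_k$. Theorem 1 gives $W\le3n^2$.

A search algorithm must expand the chosen leaf of every block. Fix the choices in all blocks but $i$. Until the chosen leaf of block $i$ is expanded, no entry contains $i$, and nothing the algorithm sees depends on which unexpanded leaf was chosen. It thus expands at least $n^2/2$ leaves per block in expectation. The last claim follows from $\log C^*\le(n+2)\log n$. ∎

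## Applications

We return to approaches that Christen et al. (2025) model as dynamic heuristics.

### Landmark Progression

LM-A\* (Karpas and Domshlak 2009; see also Büchner et al. 2023) is dyn-A\* with re-evaluation and a landmark heuristic. For the basic heuristic used here, Theorem 2 shows that it meets the hereditary optimum on every run without reopening. Theorem 3(b) shows that it can otherwise expand exponentially more distinct states.

With integer costs, Theorem 8 guarantees $O(W\log(C^*+2))$ expansions, which is $O(n^2)$ on the instances of Theorem 3(b). By Lemma 3, it needs only one update and one evaluation per generated transition. It never merges information from different paths. Merging can help on individual instances, but it does not change $W$.

### Lazy Heuristic Evaluation

Lazy evaluation (Zhang and Bacchus 2012) replaces a cheap estimate $h_C(s)$ by an accurate one $h_A(s)$ when refining on $s$. Every state of a tree has $h_\tau(s)=\max\{h_C(s),h_A(s)\}$. The heuristic is therefore local, and $W$ is the classic bound for the static maximum. If $h_A\ge h_C$, it is also cumulative.

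### Interleaved Search and Online Refinement

Theorem 6 covers an admissible anytime heuristic that advances a fixed computation by one unit per refinement and never decreases. It also covers maximizing over admissible heuristics, one computed independently for each refined state. Both are cumulative.

If the result of a refinement depends on earlier ones or on sampled states (Eifler and Fickert 2018; Franco and Torralba 2019), the heuristic need not be cumulative. Theorem 4 still bounds expansions for finite sources, but we make no claim about the number of refinements.

### Future Work

Two gaps remain: a factor of $\log V$ between Theorems 6 and 7, and a factor of $\log\log C^*$ between Theorems 8 and 9. Our lower bounds are for black-box access, so algorithms that inspect a planning task may do better. We have also not evaluated the algorithms experimentally. They do not dominate dyn-A\* on every instance, but alternating with it yields the better of the two costs up to a factor of about two.

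## Conclusion

The classic instance-by-instance form of optimal efficiency is unattainable with dynamic heuristics. The hereditary optimum extends the classic bound for A\* to this setting. We gave conditions on progression-based heuristics under which dyn-A\* meets it, and showed that dyn-A\* can otherwise be exponentially worse, even when it never reopens a state. For finite sources, dynamic beam search is within a factor $O(d)$ of the hereditary optimum, which is the best possible. For cumulative heuristics and bounded out-degree, it also achieves the optimal exponent when every update, refinement and evaluation is charged.
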